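\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand\E{\mathbb E}
\renewcommand\P{\mathbb P}
\newcommand\R{\mathbb R}
\newcommand\cL{\mathcal L}
\newcommand\cE{\mathcal E}
\newcommand\cR{\mathcal R}
\newcommand\cF{\mathcal F}
\newcommand\cM{\mathcal M}
\newcommand\en{\epsilon_n}
\newcommand\hG{\widehat G}
\allowdisplaybreaks

\begin{document}
\title{\sf Contraction and Coverage of the Trained Deep Bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deep bootstrap sampler replaces repeated weighted optimization with a single neural network. Nie and Ro\v{c}kov\'a (2022) proved a convergence rate for the exact weighted optimizers and left the trained network open. We first strengthen their theorem. The loss may be unbounded, the bootstrap posterior has exponential-type tails with an optimal exponent, and the rate extends to every generator that fits as well as the posterior mode. For convex losses and log-concave priors, we then show that randomly stopped stochastic gradient descent produces a sampler with the same rate. The ReLU network can have any fixed depth, any widths and any initialization, and its parameters are unconstrained. In regular problems of dimension $p=o(n)$, including non-smooth ones such as LAD regression, the trained sampler reproduces the exact bootstrap draws to first order. Its marginal credible intervals have nominal average coverage at all levels if and only if the number of weight subgroups diverges.
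\end{abstract}

\section{Introduction}

A Bayesian who reports draws from an approximate sampler needs guarantees for that sampler, and a theorem about the ideal posterior does not supply them. The gap is especially wide when the sampler is a neural network fitted by non-convex optimization.

When the parameter is defined by a loss function (Bissiri et al., 2016), uncertainty can be expressed by minimizing randomly re-weighted losses (Rubin, 1981; Newton and Raftery, 1994; Lyddon et al., 2019), possibly with a log-prior penalty (Newton et al., 2021). Each draw costs one optimization. Shin et al.\ (2020) proposed to learn the map from weights to minimizers once, and Nie and Ro\v{c}kov\'a (2022), henceforth NR, developed this idea into the Deep Bootstrap sampler. Their main result, Theorem 4.3, gives a convergence rate $\en$ for the exact minimizers under a bounded loss. Their Remark 2 points out that the network is not covered. It suggests that sufficiently large networks could attain the rate, and that a result for the trained network would have to account for the optimization.

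Much is known about the exact minimizers. Cheng and Huang (2010) treat exchangeable weights, and the multiplier inequality of Han and Wellner (2019) sharpens the complexity bounds behind such results. Moment bounds (Kato, 2011; Cheng, 2015) and exponential bounds (Spokoiny and Zhilova, 2015) are available under higher or exponential moment conditions. Less is known about generators. Shin et al.\ (2020) identify the global optimum over a sufficiently rich class. The closest work is Sohn and Ro\v{c}kov\'a (2026), who give a convergence analysis of private and non-private training. They assume compactly supported data, a compact parameter space, a convex loss with three bounded derivatives, twice differentiable activations and norm-bounded weight matrices. These conditions exclude the ReLU network of NR and both of their main examples, the hinge loss and the absolute loss.

Our purpose is to carry the theorem of NR through to the trained sampler. We (1) remove the bounded loss assumption and obtain a bound that holds for all generators simultaneously (Theorem \ref{thm:main}), (2) show that the trained network contracts at the rate $\en$ (Theorem \ref{thm:trained}), and (3) show that in regular problems it also has the right spread (Theorem \ref{thm:uq}). None of this requires the hidden layers to grow with $n$.

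Several ideas are borrowed. The first result combines the multiplier argument of Han and Wellner (2019) with the lemma of Borell (1974), applied to the weights given the data. For training we build on Shamir (2018), who showed that a skip connection to the output lets projected stochastic gradient descent compete with linear predictors. His theorem assumes a bounded domain for the output layer and a Lipschitz bound that is uniform over the hidden layers. We remove both assumptions by using the balance between ReLU layers found by Du et al.\ (2018).

Section 2 describes the sampler. Section 3 states the results and Section 4 applies them to two examples. All proofs are in the Appendix.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $a\wedge b=\min(a,b)$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices and lists of matrices. The symbols $\P_u$ and $\E_u$ integrate over one fresh weight vector, with the data and the training run held fixed. The symbols $\P$, $\E$, $O_P$ and $o_P$ refer to all the randomness. The model and the prior may change with $n$, but constants do not. All suprema and selections are assumed measurable.

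\section{Setting the Scene}

\subsection{Loss-Driven Bootstrap Posteriors}
Let $X_1,\dots,X_n$ be iid from $P_0$, and let $\ell(\theta;x)$ be a loss with target $\theta_0\in\Theta$. This means that $f_\theta=\ell(\theta;\cdot)-\ell(\theta_0;\cdot)$ is integrable with $P_0f_\theta\ge0$. Given a prior density $\pi_n:\Theta\to(0,\infty)$, possibly improper, and weights $w\in\R^n$ independent of the data, put
\[
\cL_w(\theta)=\frac1n\sum_{i=1}^nw_i\,\ell(\theta;X_i)-\frac1n\log\pi_n(\theta).
\]
The bootstrap posterior is the conditional law of a minimizer $\hat\theta_w$. Statements about $\hat\theta_w$ presume that it exists.

The Deep Bootstrap uses \emph{subgroup Dirichlet weights}. The set $[n]$ is split in advance into blocks $I_1,\dots,I_S$ of equal size. One draws $u\sim S\times Dir(c,\dots,c)$ for a fixed $c>0$ and sets $w_i=u_s$ for $i\in I_s$. The choice $S=n$ gives ordinary Dirichlet weights. In this case we write $\cL_u$ and $\hat\theta_u$. Note that $\E_u\cL_u=\cL_{\mathbf 1}$ is the unweighted objective.

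A \emph{generator} is a measurable map $G$ from weights to $\Theta$. Its training loss and excess training loss are
\[
J(G)=\E_u\,\cL_u(G(u)),\qquad \cE(G)=\E_u\big[\cL_u(G(u))-\inf\nolimits_\theta\cL_u(\theta)\big].
\]
We identify a point of $\Theta$ with the corresponding constant generator.

\subsection{Deep Bootstrap Training}\label{sec:sgd}
For $\Theta=\R^p$, the network of NR feeds $u$ into each of its $L\ge2$ layers:
\begin{equation}\label{eq:net}
Z_1=(u,1),\quad h_l=(\phi_lZ_l)_+,\quad Z_{l+1}=(h_l,u,1)\quad(l<L),\qquad G_\phi(u)=\phi_LZ_L .
\end{equation}
Here $\phi=(\phi_1,\dots,\phi_L)$ is a list of matrices. We denote by $A_{l+1}$ the block of $\phi_{l+1}$ that multiplies $h_l$. When $\cL_u$ is convex, back-propagation computes
\begin{equation}\label{eq:back}
\beta_L\in\partial\cL_u(G_\phi(u)),\qquad \beta_l=D_lA_{l+1}'\beta_{l+1}\quad(l<L),\qquad g_l=\beta_lZ_l',
\end{equation}
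where $D_l$ is the diagonal matrix indicating the positive coordinates of $\phi_lZ_l$.

Training starts from any $\phi^0$, fixed or drawn independently of everything else, and iterates $\phi^{t+1}=\phi^t-\eta g^t$. The direction $g^t$ averages $(g_1,\dots,g_L)$ at $\phi^t$ over $K\ge1$ fresh weight vectors. Up to the scaling of $\eta$, this is the training stage of Algorithm 1 of NR for the objective $\cL_u$. As in Ghadimi and Lan (2013), we stop at an independent epoch $\tau$, uniform on $\{0,\dots,T-1\}$. The \emph{trained sampler} is $\hG=G_{\phi^\tau}$.

\section{Theory}

\subsection{Exact and Approximate Samplers}
Let $d(\theta,\theta_0)\in[0,\infty)$ be any discrepancy that vanishes at $\theta_0$, and let $\cM_\epsilon=\{f_\theta:d(\theta,\theta_0)<\epsilon\}$. With independent random signs $\sigma_i$ and $N_t=\#\{i:|w_i|>t\}$, define
\[
\cR_k(\cF)=\E\sup_{f\in\cF}\Big|\frac1k\sum_{i=1}^k\sigma_if(X_i)\Big|,\qquad
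\cR_n^w(\cF)=\frac1n\int_0^\infty\E\big[N_t\cR_{N_t}(\cF)\big]\,dt,
\]
where $\cR_0=0$. Suppose that the $w_i$ are identically distributed, and let $\|w_1\|_{2,1}=\int_0^\infty\P(|w_1|>t)^{1/2}dt$. Jensen's inequality then gives
\begin{equation}\label{eq:21}
\cR_n^w(\cF)\le n^{-1/2}\|w_1\|_{2,1}\max_{k\le n}\sqrt k\,\cR_k(\cF).
\end{equation}
Subgroup Dirichlet weights have bounded fourth moments, so $\|w_1\|_{2,1}$ is bounded uniformly in $S$ and $n$.

\begin{thm}\label{thm:main}
Let $\en>0$ and assume that:
\begin{itemize}
\item[(1)] (Penalized margin) Whenever $d(\theta,\theta_0)>\en$,
\[
\frac12P_0f_\theta-\frac1n\log\frac{\pi_n(\theta)}{\pi_n(\theta_0)}\ge\frac14d^2(\theta,\theta_0).
\]
\item[(2)] (Local complexity) For some $C_0>0$ and $\gamma\in(0,2)$, we have $\cR_n^w(\cM_\epsilon)\le C_0\en^{2-\gamma}\epsilon^\gamma$ for all $\epsilon\ge\en$.
\end{itemize}
Then the following hold, with $C$ depending only on $C_0$, $\gamma$ and, in (b), on $c$.
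\begin{itemize}
\item[(a)] For any weights and any $M\ge1$, with $\bar w=n^{-1}\sum_iw_i$,
\[
\P\big(d(\hat\theta_w,\theta_0)>M\en\big)\le CM^{\gamma-2}+\P(\bar w<1/2).
\]
\item[(b)] For subgroup Dirichlet weights, $M\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over the data,
\[
\P_u\big(d(\hat\theta_u,\theta_0)>M\en\big)\le\exp\big(1-\delta M^{2-\gamma}/C\big).
\]
\item[(c)] For subgroup Dirichlet weights and $\sup\pi_n<\infty$, there is a function $W_n=O_P(\en^2)$ of the data such that, simultaneously for all generators $G$,
\begin{equation}\label{eq:oracle}
\frac18\E_u\,d^2(G(u),\theta_0)\le J(G)-\inf_\theta\cL_{\mathbf 1}(\theta)+W_n\le\cE(G)+W_n .
\end{equation}
Moreover, $\cE(\theta_n)\le W_n$ for a non-random $\theta_n$ with $d(\theta_n,\theta_0)\le\en$.
\end{itemize}
\end{thm}
\noindent\emph{Proof.} See Appendix \ref{app:main}.

\medskip
Part (c) needs no convexity and no information about how $G$ was found. It also suggests a practical check. A generator contracts at the rate $\en$ as soon as its training loss exceeds the objective value at the ordinary posterior mode by at most $O_P(\en^2)$.

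\begin{rem}[Comparison with Theorem 4.3 of NR]
That theorem is contained in part (a). Its margin condition is $P_0f_\theta\ge d^2(\theta,\theta_0)$. Its prior condition, applied at the radius $\max\{\en,d(\theta,\theta_0)/2\}$, gives $\log[\pi_n(\theta)/\pi_n(\theta_0)]\le o(1)\,n\,d^2(\theta,\theta_0)$ uniformly outside the $\en$-ball. Hence (1) holds for large $n$. Its growth condition gives $\max_{k\le n}\sqrt k\,\cR_k(\cM_\epsilon)\le C\sqrt n\,\en^{2-\gamma}\epsilon^\gamma$ for $\epsilon\ge\en$, which is the form used in its proof. Then (2) follows from \eqref{eq:21}. Finally, $\bar w\to1$ in probability under both of its weight schemes. The bounded loss assumption is not needed, and parts (b) and (c) have no counterpart in NR.
\end{rem}

Assumption (2) concerns only first moments, yet the tail in (b) is of exponential type. Its exponent cannot be raised under these assumptions.

\begin{lem}\label{lem:sharp}
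For each $\gamma\in(0,2)$ there are a fixed model satisfying (1) and (2) with $S=n$ and $c=1$, and a sequence $M_n\to\infty$, such that with probability tending to one
\[
\P_u\big(d(\hat\theta_u,\theta_0)>M_n\en\big)\ge\exp\big(-CM_n^{2-\gamma}\log^2M_n\big).
\]
\end{lem}
\noindent\emph{Proof.} See Appendix \ref{app:sharp}.

\medskip
A Lipschitz loss cannot grow quadratically on all of $\R^p$. In convex problems it is enough to verify the assumptions near $\theta_0$.

\begin{lem}\label{lem:local}
Use subgroup Dirichlet weights. Let $\Theta=\R^p$, let $d$ come from a norm, and let $\ell\ge0$ and $-\log\pi_n$ be convex in $\theta$. Suppose that
\begin{equation}\label{eq:level}
P_0\ell(\theta_0;\cdot)+\frac1n\log\frac{\sup\pi_n}{\pi_n(\theta_0)}=O(1).
\end{equation}
Suppose also that, for a fixed $r>\en$, Assumptions (1) and (2) hold with $\Theta$ replaced by $\Theta_r=\{\theta:d(\theta,\theta_0)\le r\}$. Then Theorem \ref{thm:main}(c) holds on all of $\R^p$, with $d\wedge r$ in place of $d$ in \eqref{eq:oracle}.
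\end{lem}
\noindent\emph{Proof.} See Appendix \ref{app:local}.

\subsection{The Trained Sampler}
Suppose now that every $\cL_u$ is convex on $\R^p$ and that its subgradients grow at most polynomially:
\begin{equation}\label{eq:growth}
\|\beta\|^2\le\Lambda(u)^2(1+\|\theta\|^2)^m\qquad\text{for all }\theta\text{ and all }\beta\in\partial\cL_u(\theta).
\end{equation}
The function $\Lambda$ may depend on the data. Lipschitz losses with Laplace priors have $m=0$, while squared losses and Gaussian priors have $m=1$. Put
\[
\nu=(m+1)L-1,\qquad \Gamma=2^mL\,\E_u\big[\Lambda(u)^2(1+\|u\|^2)^{m+1}\big].
\]

\begin{lem}\label{lem:sgd}
Fix the data, $\phi^0$ and an affine generator $G^*(u)=Bu+b$. Let $0<\zeta<\infty$ and $\delta\in(0,1)$ satisfy $\cE(G^*)\le\zeta$ and
\begin{equation}\label{eq:steps}
\eta T\zeta\ge1+2\|\phi^0\|^2+3\|B\|^2+3\|b\|^2,\qquad \eta\,\Gamma\,(4\eta T\zeta/\delta)^\nu\le\zeta .
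\end{equation}
Then $\cE(\hG)\le2\zeta/\delta$ with probability at least $1-2\delta$ over the training run.
\end{lem}
\noindent\emph{Proof.} See Appendix \ref{app:sgd}.

\medskip
We can now answer the question in Remark 2 of NR for convex problems. The numbers $L$ and $m$ are fixed. The widths, $S$, $K$, $\phi^0$, $\eta$ and $T$ may depend on $n$. Write
\[
a_n=1+\|\phi^0\|^2+\sup\{\|\theta\|^2:d(\theta,\theta_0)\le\en\}.
\]

\begin{thm}\label{thm:trained}
Let $\en\to0$ and assume that:
\begin{itemize}
\item[(1)] (Model) The assumptions of Lemma \ref{lem:local} hold, or those of Theorem \ref{thm:main}(c) hold and $r=\infty$.
\item[(2)] (Convexity) Every $\cL_u$ is convex on $\R^p$ and satisfies \eqref{eq:growth}.
\item[(3)] (Training schedule) The step size and the horizon satisfy
\begin{equation}\label{eq:schedule}
a_n=o_P(\eta T\en^2),\qquad \eta\,\Gamma\,(\eta T\en^2)^\nu=o_P(\en^2).
\end{equation}
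\end{itemize}
Then $\E_u[d(\hG(u),\theta_0)\wedge r]^2=O_P(\en^2)$. In particular, for every $M_n\to\infty$,
\[
\P\big(d(\hG(u),\theta_0)>M_n\en\big)\to0 .
\]
\end{thm}
\noindent\emph{Proof.} See Appendix \ref{app:trained}.

\begin{rem}[Cost of training]\label{rem:cost}
Suppose that $a_n=O_P(\bar a_n)$ and $\Gamma=O_P(\bar\Gamma_n)$. If $T\gg\bar\Gamma_n\bar a_n^{\nu+1}\en^{-4}$, then \eqref{eq:schedule} holds for $\eta=k_n\bar a_n/(T\en^2)$ with $k_n\to\infty$ slowly enough. The required number of epochs is therefore polynomial. The proofs use $\hG$ only through an upper bound on $\cE(\hG)$. Hence Theorems \ref{thm:trained} and \ref{thm:uq} also hold for the epoch with the smallest value of $J$.
\end{rem}

\subsection{Uncertainty Quantification}
Contraction alone does not rule out a sampler that collapses to a point, and NR observed underestimated variances in their experiments. The next theorem shows that, in regular problems, training causes no such distortion to first order.

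Let $X=(x,y)$ with $x\in\R^p$, and let $\ell(\theta;X)=\rho(x'\theta,y)$. Here $\rho\ge0$ is convex and $1$-Lipschitz in its first argument, with right derivative $\dot\rho$. Put
\[
\psi=\dot\rho(x'\theta_0,y)\,x,\qquad V=P_0\psi\psi',\qquad R_v=f_{\theta_0+v}-v'\psi .
\]
For $\alpha\in(0,1)$, let $C_j$ be the interval between the $\alpha/2$ and $1-\alpha/2$ quantiles of the coordinate $\hG_j(u)$ under $\P_u$.

\begin{thm}\label{thm:uq}
Let $p=o(n)$ and $\en=\sqrt{p/n}$, and use subgroup Dirichlet weights with $c=1$ and any $S$. Assume that, for a fixed $\kappa_0\ge1$ and a fixed non-decreasing function $\omega$ with $\omega(0+)=0$:
\begin{itemize}
\item[(1)] (Design) $P_0\exp\{(x'v)^2/\kappa_0\}\le2$ for all unit vectors $v$.
\item[(2)] (Regular risk) $P_0\psi=0$, $V\succeq\kappa_0^{-1}I$, and there is a symmetric matrix $H$ with $\kappa_0^{-1}I\preceq H\preceq\kappa_0I$ such that
\[
\big|P_0f_{\theta_0+v}-\tfrac12v'Hv\big|+P_0R_v^2\le\omega(\|v\|)\|v\|^2\quad\text{for }\|v\|\le1 .
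\]
\item[(3)] (Prior) $-\log\pi_n$ is convex and $\lambda_n$-Lipschitz with $\lambda_n=o(\sqrt{np})$, and \eqref{eq:level} holds.
\item[(4)] (Training schedule) $1+\|\phi^0\|^2+\|\theta_0\|^2=o_P(\eta T\en^2)$ and $\eta S(\eta T\en^2)^{L-1}=o(\en^2)$.
\end{itemize}
Then the following hold.
\begin{itemize}
\item[(a)] For a fresh weight vector $u$, we have $\|\hG(u)-\theta_0\|=O_P(\sqrt{p/n})$ and
\[
\|\hG(u)-\hat\theta_u\|=o_P(\sqrt{p/n}).
\]
\item[(b)] If $S\to\infty$, at any speed, then for every $\alpha$,
\[
\frac1p\sum_{j=1}^p\big|\P(\theta_{0j}\in C_j)-(1-\alpha)\big|\to0 .
\]
\item[(c)] Along any subsequence on which $S$ is constant, $\limsup p^{-1}\sum_j\P(\theta_{0j}\in C_j)\le1-2^{1-S}$.
\end{itemize}
Consequently, the average coverage is asymptotically nominal at every level if and only if $S\to\infty$.
\end{thm}
\noindent\emph{Proof.} See Appendix \ref{app:uq}.

\begin{rem}[Number of subgroups]
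Shin et al.\ (2020) justify the exact subgroup bootstrap for $S\gg\sqrt n$. Sohn and Ro\v{c}kov\'a (2026) quantify and correct the loss of dispersion caused by blocking. Part (b) concerns the trained network and allows $S\ll p$. For fixed $p$ it gives the coverage of each coordinate. For growing $p$ it controls the average over coordinates, and it makes no claim about joint credible sets.
\end{rem}

\section{Trained Samplers in Bayesian Practice}
We verify the model assumptions of Theorem \ref{thm:uq} for the two losses in Section 5 of NR. As in Remark \ref{rem:cost}, a valid step size exists once $T\gg S\,\bar a_n^L\,(n/p)^2$.

\subsection{Bayesian Support Vector Machines}
Let $p$ be fixed, let the prior be flat, and take $\rho(t,y)=(1-yt)_+$. The label $y=\pm1$ is uniform and $x=(1,\tilde x)$, where $\tilde x\mid y\sim N(y\mu,\Sigma)$ with $\mu\ne0$ and $\Sigma\succ0$. Assumptions (1) and (3) are immediate.

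The risk is coercive because $P_0(-yx'v)_+>0$ for every unit vector $v$, so it has a minimizer $\theta_0$. The risk is at least $1$ when the slope vanishes, and it equals $1-t\|\mu\|^2+o(t)$ at $(0,t\mu)$. Thus $\theta_0$ has a non-zero slope, and $x'\theta_0$ has a Gaussian density $q_y$ given $y$. The risk is therefore smooth near $\theta_0$, with gradient $P_0\psi=0$ and Hessian
\[
H=\frac12\sum_{y=\pm1}q_y(y)\,\E[xx'\mid y,\ x'\theta_0=y]
\]
(compare Koo et al., 2008). This matrix is positive definite, since an affine function of $\tilde x$ that vanishes on two distinct parallel hyperplanes is zero. The matrix $V=P_0[xx'1\{yx'\theta_0<1\}]$ is positive definite as well. Finally, $|R_v|\le|x'v|\,1\{|1-yx'\theta_0|\le|x'v|\}$, so $P_0R_v^2=o(\|v\|^2)$ by dominated convergence. This gives (2).

\subsection{Bayesian LAD Regression}
Let $p=o(n)$, $\rho(t,y)=|y-t|$ and $y=x'\theta_0+\varepsilon$. Suppose that $x$ satisfies (1) and that $\Sigma=P_0xx'$ has eigenvalues bounded away from zero. The noise is independent of $x$ and has a fixed integrable law with median zero. Its density $q$ is bounded, and is continuous and positive at zero. This covers the Toeplitz design and both outlier models of NR.

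We have $\E|\varepsilon-t|-\E|\varepsilon|=t^2\{q(0)+b(t)\}$, where $b$ is bounded and $b(t)\to0$ as $t\to0$. Take $H=2q(0)\Sigma$. Splitting the expectation at $|x'v|=\|v\|^{1/2}$ gives
\[
\big|P_0f_{\theta_0+v}-\tfrac12v'Hv\big|\le C\|v\|^2\Big(\sup_{t^2\le\|v\|}|b(t)|+\|v\|\Big).
\]
Moreover, $|R_v|\le2|x'v|\,1\{|\varepsilon|\le|x'v|\}$, so $P_0R_v^2\le C\|v\|^3$. Since $P_0\psi=0$ and $V=\Sigma$, Assumption (2) holds. A Laplace prior with parameter $\lambda$ on the slopes has $\lambda_n\le\lambda\sqrt p$. Assumption (3) therefore holds when $\lambda=o(\sqrt n)$ and $\lambda\|\theta_0\|_1=O(n)$.

\section{Discussion}
In convex problems, the rate that NR proved for exact weighted optimizers is attained by their network after training. In regular problems the network is also first-order exact. Both facts rest on the connection from the weights to the output layer. The analysis shows that the hidden layers do no harm, and it does not show that they help.

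Some limitations remain. The training results concern plain stochastic gradient descent at a random or best epoch, and the bound on the number of epochs is probably far from tight. We do not treat the last iterate, RMSprop, or the pseudo-observations in Algorithm 2 of NR. For non-convex losses, Theorem \ref{thm:main} applies but Lemma \ref{lem:sgd} does not. Theorem \ref{thm:uq} also excludes Laplace priors with $\lambda$ of order $\sqrt n$ or larger. NR found that underestimation grows with the penalty, which makes this regime a natural next case.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Bissiri, P., Holmes, C. and Walker, S. (2016). A general framework for updating belief distributions. \emph{J. R. Stat. Soc. B} 78.
\item Borell, C. (1974). Convex measures on locally convex spaces. \emph{Ark. Mat.} 12.
\item Brazitikos, S., Giannopoulos, A., Valettas, P. and Vritsiou, B.-H. (2014). \emph{Geometry of Isotropic Convex Bodies}. AMS.
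\item Cheng, G. (2015). Moment consistency of the exchangeably weighted bootstrap for semiparametric M-estimation. \emph{Scand. J. Stat.} 42.
\item Cheng, G. and Huang, J. (2010). Bootstrap consistency for general semiparametric M-estimation. \emph{Ann. Statist.} 38.
\item Du, S., Hu, W. and Lee, J. (2018). Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. \emph{NeurIPS}.
\item Ghadimi, S. and Lan, G. (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J. Optim.} 23.
\item Han, Q. and Wellner, J. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. \emph{Ann. Statist.} 47.
\item Kato, K. (2011). A note on moment convergence of bootstrap M-estimators. \emph{Statist. Decisions} 28.
\item Koo, J.-Y., Lee, Y., Kim, Y. and Park, C. (2008). A Bahadur representation of the linear support vector machine. \emph{J. Mach. Learn. Res.} 9.
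\item Kuchibhotla, A., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. \emph{J. R. Stat. Soc. B} 86.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Lyddon, S., Holmes, C. and Walker, S. (2019). General Bayesian updating and the loss-likelihood bootstrap. \emph{Biometrika} 106.
\item Newton, M., Polson, N. and Xu, J. (2021). Weighted Bayesian bootstrap for scalable posterior distributions. \emph{Canad. J. Statist.} 49.
\item Newton, M. and Raftery, A. (1994). Approximate Bayesian inference with the weighted likelihood bootstrap. \emph{J. R. Stat. Soc. B} 56.
\item Nie, L. and Ro\v{c}kov\'a, V. (2022). Deep bootstrap for Bayesian inference. arXiv:2205.15374.
\item Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7.
\item Rubin, D. (1981). The Bayesian bootstrap. \emph{Ann. Statist.} 9.
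\item Shamir, O. (2018). Are ResNets provably better than linear predictors? \emph{NeurIPS}; arXiv:1804.06739.
\item Shin, M., Wang, S. and Liu, J. (2020). Generative multiple-purpose sampler for weighted M-estimation. arXiv:2006.00767.
\item Sohn, J. and Ro\v{c}kov\'a, V. (2026). Private generative bootstrap via blocking. arXiv:2608.02480.
\item Spokoiny, V. and Zhilova, M. (2015). Bootstrap confidence sets under model misspecification. \emph{Ann. Statist.} 43.
\item van der Vaart, A. and Wellner, J. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}. Cambridge University Press.
\end{list}}

\appendix
\section{Proofs}

\subsection{Preliminaries}
We abbreviate $d(\theta,\theta_0)$ to $d(\theta)$. For a function $F$ of the weights we write $\|F\|_q=(\E_u|F|^q)^{1/q}$. The constant $C$ may change from line to line. The first lemma is a form of the multiplier inequality of Han and Wellner (2019).

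\begin{lem}\label{lem:mult}
For any class $\cF$ of integrable functions,
\[
\E\sup_{f\in\cF}\Big|\frac1n\sum_iw_i\{f(X_i)-P_0f\}\Big|\le2\cR_n^w(\cF).
\]
\end{lem}
\begin{proof}
Condition on $w$. By symmetrization, the expectation is at most $2n^{-1}\E\sup_f|\sum_i\sigma_i|w_i|f(X_i)|$. Insert $|w_i|=\int_0^\infty1\{|w_i|>t\}dt$ and move the integral outside the supremum. The expected supremum at level $t$ is $N_t\cR_{N_t}(\cF)$. Now average over $w$.
\end{proof}

\begin{lem}\label{lem:borell}
There is a constant $\kappa$, depending only on $c$, such that every seminorm $N:\R^S\to[0,\infty]$ satisfies, for all $q\ge1$ and $t>0$,
\[
\|N\|_q\le\kappa q\,\E_uN,\qquad \P_u(N>t)\le\exp\{1-t/(e\kappa\,\E_uN)\}.
\]
\end{lem}
\begin{proof}
Let $\xi$ have $S$ independent $Gamma(c,1)$ coordinates with average $\bar\xi$. We may take $u=\xi/\bar\xi$, which is independent of $\bar\xi$. We may also assume $\E_uN<\infty$. Then $\{N<\infty\}$ is a subspace containing $\xi$ almost surely, so it is all of $\R^S$.

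Borell's lemma states that $(\E N(\chi)^q)^{1/q}\le C_Bq\,\E N(\chi)$ for every random vector $\chi$ with a log-concave density, where $C_B$ is universal (Borell, 1974; Brazitikos et al., 2014, Theorem 2.4.6). Let $k=\lceil1/c\rceil$, and let $\chi$ be the sum of $\xi$ and $k-1$ independent copies of it. The coordinates of $\chi$ are independent $Gamma(kc,1)$ with $kc\ge1$, so its density is log-concave. Since $\xi=\E[\chi\mid\xi]-(k-1)\E\xi$, Jensen's inequality gives
\[
(\E N(\xi)^q)^{1/q}\le C_Bq\,\E N(\chi)+(k-1)\E N(\xi)\le\kappa q\,\E N(\xi),\qquad\kappa=(C_B+1)k .
\]
By independence, $\E N(\xi)=\E\bar\xi\cdot\E_uN$ and $(\E N(\xi)^q)^{1/q}\ge\E\bar\xi\cdot\|N\|_q$. This proves the moment bound. For the tail bound, use Markov's inequality with $q=t/(e\kappa\E_uN)$ when $q\ge1$. When $q<1$ the bound exceeds one.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
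Put $\mathbb Z_w(\theta)=n^{-1}\sum_iw_i\{f_\theta(X_i)-P_0f_\theta\}$, so that
\begin{equation}\label{eq:decomp}
\cL_w(\theta)-\cL_w(\theta_0)=\bar w\,P_0f_\theta-\frac1n\log\frac{\pi_n(\theta)}{\pi_n(\theta_0)}+\mathbb Z_w(\theta).
\end{equation}
For $M\ge1$ define the seminorm
\[
F_M(w)=\sup_\theta\frac{|\mathbb Z_w(\theta)|}{\max\{d^2(\theta),M^2\en^2\}} .
\]
If $j\ge0$ is the least integer with $d(\theta)<2^{j+1}M\en$, then the denominator is at least $4^jM^2\en^2$. Lemma \ref{lem:mult} and Assumption (2) therefore give
\begin{equation}\label{eq:peel}
\E F_M\le\sum_{j\ge0}\frac{2C_0\en^{2-\gamma}(2^{j+1}M\en)^\gamma}{4^jM^2\en^2}=C_1M^{\gamma-2},
\end{equation}
where $C_1$ depends only on $C_0$ and $\gamma$.

\emph{Part (a).} Suppose that $F_M\le1/8$ and $\bar w\ge1/2$. By Assumption (1), the right side of \eqref{eq:decomp} is at least $d^2(\theta)/8>0$ whenever $d(\theta)>M\en$. No such $\theta$ is a minimizer. Now apply Markov's inequality to \eqref{eq:peel}.

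\emph{Part (b).} Here $\bar w=1$, and for fixed data $F_M$ is a seminorm in $u$. With $\mu_M=\E_uF_M$, Lemma \ref{lem:borell} gives
\begin{equation}\label{eq:tail}
\P_u(F_M>1/8)\le\exp\{1-1/(8e\kappa\mu_M)\}.
\end{equation}
By \eqref{eq:peel}, $\mu_M\le C_1M^{\gamma-2}/\delta$ with probability at least $1-\delta$. The argument of part (a) finishes the proof.

\emph{Part (c).} Let $\Xi_0(u)=\sup_\theta\{|\mathbb Z_w(\theta)|-d^2(\theta)/8\}\ge0$. If $F_M\le1/8$, then $\Xi_0\le M^2\en^2/8$. By \eqref{eq:peel}, the variable $\Psi=\sum_{j\ge0}2^{j(1-\gamma/2)}\mu_{2^j}$ has bounded expectation. Applying \eqref{eq:tail} with $M=2^j$ gives, for every $q\ge1$,
\[
\E_u(8\Xi_0/\en^2)^q\le1+\sum_{j\ge0}4^{(j+1)q}\exp\Big(1-\frac{2^{j(1-\gamma/2)}}{8e\kappa\Psi}\Big).
\]
The right side is a finite increasing function of $\Psi$ that does not otherwise depend on $n$. Hence $\|\Xi_0\|_q=O_P(\en^2)$.

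Let $Q(\theta)=P_0f_\theta-n^{-1}\log[\pi_n(\theta)/\pi_n(\theta_0)]$ and $Q_*=\inf Q$. Since $Q(\theta_0)=0$ and $\sup\pi_n<\infty$, we have $-\infty<Q_*\le0$. Outside the $\en$-ball we have $Q\ge d^2/4>0$. This has two consequences. First, $Q-Q_*\ge(d^2-\en^2)/4$ everywhere. Second, there is a non-random $\theta_n$ with $d(\theta_n)\le\en$ and $Q(\theta_n)\le Q_*+\en^2/8$. By \eqref{eq:decomp},
\begin{align*}
\cL_u(\theta)-\cL_u(\theta_0)-Q_*&\ge d^2(\theta)/8-\en^2/4-\Xi_0,\\
\cL_u(\theta_n)-\cL_u(\theta_0)-Q_*&\le\en^2/4+\Xi_0 .
\end{align*}
Subtracting, and writing $\Xi_1=\en^2/2+2\Xi_0$, we obtain
\begin{equation}\label{eq:basic}
d^2(\theta)/8\le\cL_u(\theta)-\cL_u(\theta_n)+\Xi_1(u)\qquad\text{for all }\theta\text{ and }u .
\end{equation}
Take $W_n=\E_u\Xi_1$. Minimizing the right side over $\theta$ shows that $\cE(\theta_n)\le W_n$. For \eqref{eq:oracle}, substitute $\theta=G(u)$, integrate, and use
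\[
\E_u\cL_u(\theta_n)=\cL_{\mathbf 1}(\theta_n)\ge\inf\cL_{\mathbf 1}\ge\E_u\inf\cL_u .
\]
This completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:sharp}}\label{app:sharp}
Take $\Theta=[0,1]$, a flat prior, $\ell(\theta;x)=\theta^2-x\theta^\gamma$, $\theta_0=0$ and $d(\theta)=\theta$. Let $X$ be symmetric with $\P(X>t)=(t\log t)^{-2}$ for large $t$, so that $\E X^2<\infty$. Then $P_0f_\theta=\theta^2$ and $\cR_k(\cM_\epsilon)\le C\epsilon^\gamma/\sqrt k$. By \eqref{eq:21}, the assumptions hold with $\en^{2-\gamma}=n^{-1/2}$.

With $\bar X_u=n^{-1}\sum_iu_iX_i$, the minimizer is $\hat\theta_u=1\wedge\{\gamma(\bar X_u)_+/2\}^{1/(2-\gamma)}$. Set $M_n^{2-\gamma}=n^{1/4}$. Then $\hat\theta_u>M_n\en$ if and only if $\bar X_u>(2/\gamma)n^{-1/4}$.

Let $X_{i^*}$ be the largest observation. Since $n\P(X>\sqrt n/\log^2n)\to\infty$, it exceeds $\sqrt n/\log^2n$ with probability tending to one. Given the data, $\bar X_u=bX_{i^*}+(1-b)Y$, where $b\sim Beta(1,n-1)$ is independent of $Y$, a Dirichlet-weighted mean of the other observations. The conditional mean of $Y$ is $O_P(n^{-1/2})$, and its conditional variance is at most $\sum_iX_i^2/\{n(n-1)\}=O_P(1/n)$. Thus $\P_u(|Y|\le n^{-1/4})\ge1/2$ with probability tending to one.

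Put $t_n=(1+2/\gamma)n^{-3/4}\log^2n$. On these two events, and for large $n$,
\[
\P_u(\hat\theta_u>M_n\en)\ge\tfrac12\P(b>t_n)=\tfrac12(1-t_n)^{n-1}\ge\tfrac12e^{-2nt_n}.
\]
Since $nt_n$ is a constant multiple of $M_n^{2-\gamma}\log^2M_n$, the claim follows. \qed

\subsection{Proof of Lemma \ref{lem:local}}\label{app:local}
Apply Appendix \ref{app:main} to $\Theta_r$. This yields $\theta_n$, $\Xi_0$ and $\Xi_1$, and \eqref{eq:basic} holds for $\theta\in\Theta_r$. Let $\theta\notin\Theta_r$.

If $\Xi_1\le r^2/8$, then $\cL_u-\cL_u(\theta_n)\ge r^2/8-\Xi_1\ge0$ on the sphere $\{d=r\}$. The segment from $\theta_n$ to $\theta$ crosses this sphere. By convexity, the same lower bound holds at $\theta$.

If $\Xi_1>r^2/8$, we use $\ell\ge0$ and $\bar w=1$ to get
\[
\cL_u(\theta_n)-\cL_u(\theta)\le F(u):=\frac1n\sum_iw_i\Big\{\ell(\theta_n;X_i)+\frac1n\log\frac{\sup\pi_n}{\pi_n(\theta_n)}\Big\}.
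\]

Put $\Xi=\Xi_1(1+8F/r^2)$. Then $\Xi\ge\Xi_1$ always, and $\Xi\ge r^2/8+F$ in the second case. Hence
\begin{equation}\label{eq:basic2}
(d(\theta)\wedge r)^2/8\le\cL_u(\theta)-\cL_u(\theta_n)+\Xi(u)\qquad\text{for all }\theta\in\R^p\text{ and all }u .
\end{equation}
The expectation $\E F$ equals the left side of \eqref{eq:level} plus $Q(\theta_n)$, and $Q(\theta_n)\le\en^2/8$. So $\E F$ is bounded. Since $|F|$ is a seminorm in $u$, Lemma \ref{lem:borell} gives $\|F\|_q=O_P(1)$. By the Cauchy--Schwarz inequality, $\|\Xi\|_q=O_P(\en^2)$ for every $q$. We conclude as after \eqref{eq:basic}, with $W_n=\E_u\Xi$. \qed

\subsection{Proof of Lemma \ref{lem:sgd}}\label{app:sgd}
Let $\phi_L^*=[0,B,b]$. Then $\phi_L^*Z_L=G^*(u)$, whatever the hidden layers are. Define the potential
\[
U_t=1+\|\phi_L^*\|^2+\|\phi_L^t-\phi_L^*\|^2+\sum_{l<L}\Big(\|\phi_l^0\|^2+\eta^2\sum_{s<t}\|g_l^s\|^2\Big).
\]
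The first condition in \eqref{eq:steps} gives $U_0\le\eta T\zeta$.

\emph{Step 1: the potential controls every layer.} For $l<L$ we have $D_l\phi_lZ_l=h_l$. By \eqref{eq:back},
\[
\langle g_l,\phi_l\rangle=\beta_l'\phi_lZ_l=\beta_{l+1}'A_{l+1}h_l=\langle\beta_{l+1}h_l',A_{l+1}\rangle .
\]
The matrix $\beta_{l+1}h_l'$ is the block of $g_{l+1}$ that updates $A_{l+1}$. The identity is preserved by averaging over the $K$ draws. The terms linear in $\eta$ therefore cancel in the increment of $\|\phi_l^t\|^2-\|A_{l+1}^t\|^2$, and this increment is at most $\eta^2\|g_l^t\|^2$. Thus
\[
\|\phi_l^t\|^2\le\|A_{l+1}^t\|^2+\|\phi_l^0\|^2+\eta^2\sum_{s<t}\|g_l^s\|^2 .
\]
Iterate over the layers, using $\|A_{l+1}^t\|\le\|\phi_{l+1}^t\|$ and finally $\|A_L^t\|\le\|\phi_L^t-\phi_L^*\|$. Together with the definition of $U_t$, this gives
\begin{equation}\label{eq:layers}
1+\|\phi_l^t\|^2\le U_t\quad(l<L),\qquad\|A_L^t\|^2\le U_t,\qquad1+\|\phi_L^t\|^2\le2U_t .
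\end{equation}

\emph{Step 2: the potential controls the gradient.} Put $z=1+\|u\|^2$. Since $\|Z_l\|^2\ge z$, we have $\|Z_{l+1}\|^2\le(1+\|\phi_l^t\|^2)\|Z_l\|^2$. By \eqref{eq:layers},
\[
\|Z_l\|^2\le zU_t^{l-1},\qquad 1+\|G_{\phi^t}(u)\|^2\le2zU_t^L,\qquad\|\beta_l\|^2\le U_t^{L-l}\|\beta_L\|^2 .
\]
With \eqref{eq:growth}, we get $\|\beta_lZ_l'\|^2\le2^m\Lambda(u)^2z^{m+1}U_t^\nu$ for each $l$. Let $\E_t$ denote expectation given the first $t$ updates. Summing over the layers and using the convexity of $\|\cdot\|^2$ gives $\E_t\|g^t\|^2\le\Gamma U_t^\nu$.

\emph{Step 3: the drift of the potential.} By definition,
\[
U_{t+1}=U_t-2\eta\langle g_L^t,\phi_L^t-\phi_L^*\rangle+\eta^2\|g^t\|^2 .
\]
For a single draw $u$, the convexity of $\cL_u$ gives
\[
\langle\beta_LZ_L',\phi_L^t-\phi_L^*\rangle=\beta_L'\{G_{\phi^t}(u)-G^*(u)\}\ge\cL_u(G_{\phi^t}(u))-\cL_u(G^*(u)).
\]
Writing $\cE_t=\cE(G_{\phi^t})\ge0$, we obtain
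\[
\E_tU_{t+1}\le U_t-2\eta\cE_t+2\eta\zeta+\eta^2\Gamma U_t^\nu .
\]

\emph{Step 4: stopping.} Let $\bar U=4\eta T\zeta/\delta$ and $T_*=\inf\{t:U_t>\bar U\}$. For $t<T_*$, the second condition in \eqref{eq:steps} gives $\eta^2\Gamma U_t^\nu\le\eta\zeta$. Multiply the drift inequality by $1\{t<T_*\}$, take expectations and sum over $t<T$:
\[
\E U_{T\wedge T_*}+2\eta\sum_{t<T}\E[\cE_t1\{t<T_*\}]\le U_0+3\eta T\zeta\le4\eta T\zeta .
\]
Both terms on the left are non-negative. The first gives $\P(T_*\le T)\le\delta$. The second gives $\E[\cE_\tau1\{\tau<T_*\}]\le2\zeta$. By Markov's inequality, $\P(\cE_\tau>2\zeta/\delta)\le2\delta$. \qed

\subsection{Proof of Theorem \ref{thm:trained}}\label{app:trained}
Let $G^*(u)=Bu+b$ be an affine generator, possibly depending on the data, with $\|B\|^2+\|b\|^2=O_P(a_n)$. Fix $t>0$ and $\delta\in(0,1)$, and put $\zeta=t\en^2$. By \eqref{eq:schedule}, the conditions \eqref{eq:steps} hold with probability tending to one. Lemma \ref{lem:sgd} then gives
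\begin{equation}\label{eq:transfer}
\limsup_n\P\big(\cE(\hG)>2t\en^2/\delta\big)\le2\delta+\limsup_n\P\big(\cE(G^*)>t\en^2\big).
\end{equation}
Thus $\cE(G^*)=O_P(\en^2)$ implies $\cE(\hG)=O_P(\en^2)$, and the same implication holds with $o_P$.

Take for $G^*$ the constant $\theta_n$ from Theorem \ref{thm:main}(c) or Lemma \ref{lem:local}. It satisfies $\|\theta_n\|^2\le a_n$ and $\cE(\theta_n)=O_P(\en^2)$. The first claim now follows from \eqref{eq:oracle}. For the second claim, Markov's inequality gives
\[
\P_u\big(d(\hG(u))>M_n\en\big)\le\frac{O_P(\en^2)}{(M_n\en\wedge r)^2}=o_P(1),
\]
and we take expectations of this bounded variable. \qed

\subsection{Proof of Theorem \ref{thm:uq}}\label{app:uq}
We show that an affine generator has excess training loss $o_P(\en^2)$, and then apply \eqref{eq:transfer}. The quadratic approximation follows the classical pattern for convex losses (Pollard, 1991). We use four standard facts.
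\begin{itemize}
\item[(F1)] If the $\varphi_i$ are $1$-Lipschitz and vanish at zero, then $\E\sup_t|\sum_i\sigma_i\varphi_i(t_i)|\le2\E\sup_t|\sum_i\sigma_it_i|$ over any bounded index set (Ledoux and Talagrand, 1991, Theorem 4.12).
\item[(F2)] For a separable process with sub-Gaussian increments in a metric with packing numbers $D(s)$, the expected modulus of continuity at distance $\delta$ is at most $C\int_0^\delta\sqrt{\log D(s)}\,ds$ (van der Vaart and Wellner, 1996, Corollary 2.2.8).
\item[(F3)] Consider $N$ sums, each of $n$ independent centered variables whose $k$-th absolute moments are at most $k!\,b\,C_2^{k-2}/2$ for $k\ge2$. Their expected maximal absolute value is at most $C\{\sqrt{nb\log(1+N)}+C_2\log(1+N)\}$ (ibid., Lemmas 2.2.10 and 2.2.11).
\item[(F4)] Under Assumption (1) with $p\le n$, the operator norm $\hat s^2$ of $n^{-1}\sum_ix_ix_i'$ is $O_P(1)$ (Vershynin, 2012, Remark 5.40).
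\end{itemize}
The representation $u=\xi/\bar\xi$ also gives $\E u_1^k\le k!$ for all integers $k\ge1$.

\emph{Step 1: the general results apply.} Put $d(\theta)=\|\theta-\theta_0\|/(2\sqrt{\kappa_0})$. By (2), $P_0f_\theta\ge d^2(\theta)$ on $\Theta_r$ for some fixed $r>0$. By (3), $n^{-1}|\log[\pi_n(\theta)/\pi_n(\theta_0)]|\le o(1)\,\en d(\theta)$. So the penalized margin condition holds on $\Theta_r$ for large $n$. By (F1),
\[
\cR_k(\cM_\epsilon)\le C\epsilon\,\E\Big\|\frac1k\sum_{i\le k}\sigma_ix_i\Big\|\le C\epsilon\sqrt{p/k}.
\]
By \eqref{eq:21}, the complexity condition holds with $\gamma=1$. Hence Lemma \ref{lem:local} applies. With $\Delta_u=\cL_u-\inf\cL_u$, inequality \eqref{eq:basic2} gives
\begin{equation}\label{eq:gap}
(d(\theta)\wedge r)^2\le8\{\Delta_u(\theta)+\Xi\},\qquad\Delta_u(\theta_n)\le\Xi,\qquad\|\Xi\|_q=O_P(\en^2).
\end{equation}

By the Cauchy--Schwarz inequality, $\cL_u$ is Lipschitz with constant $\Lambda(u)=\hat s\|u\|/\sqrt S+\lambda_n/n$. Thus $m=0$, $\|\Lambda\|_q=O_P(1)$ for all $q$, and $\Gamma=O_P(S)$. Assumption (4) now implies \eqref{eq:schedule}. Theorem \ref{thm:trained} gives the first claim in (a).

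\emph{Step 2: the remainder process.} Fix $M$, and put $\varrho=M\en$ and $\cF=\{R_v:\|v\|\le\varrho\}$. We claim that $\cR_n^w(\cF)=o(\en^2)$.

Since $|R_v-R_{\tilde v}|\le2|x'(v-\tilde v)|$, the process $n^{-1/2}\sum_i\sigma_iR_v(X_i)$ has sub-Gaussian increments in the metric $C\|v-\tilde v\|$. For $\delta\in(0,1)$, take a $\delta\varrho$-net of the ball with at most $(3/\delta)^p$ points. For $k\ge2$, the Cauchy--Schwarz inequality and Assumptions (1) and (2) give
\[
P_0|R_v/\varrho|^k\le\big(P_0|R_v/\varrho|^2\big)^{1/2}\big(P_0|R_v/\varrho|^{2k-2}\big)^{1/2}\le\omega(\varrho)^{1/2}C^kk!\,.
\]
Apply (F3) on the net and (F2) to the increments from the net:
\[
\frac{\cR_n(\cF)}{\varrho\,\en}\le C\Big\{\omega(\varrho)^{1/4}\sqrt{\log(3/\delta)}+\en\log(3/\delta)+\delta\sqrt{\log(3/\delta)}\Big\}.
\]
Letting $n\to\infty$ and then $\delta\to0$ shows that $\cR_n(\cF)=b_n\varrho\en$ with $b_n\to0$.

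The sequence $k\cR_k(\cF)$ is non-decreasing by Jensen's inequality, and it is at most $C\varrho\sqrt{kp}$ by (F1). Since $\E N_t=n\P(u_1>t)\le24n/t^4$,
\[
\cR_n^w(\cF)\le\varrho\,\en\int_0^\infty\min\{b_n,Ct^{-2}\}\,dt=o(\en^2).
\]

\emph{Step 3: quadratic approximation.} Define
\[
v_u=-\frac1nH^{-1}\sum_{s=1}^Su_s\sum_{i\in I_s}\psi(X_i)=Bu,\qquad G^*(u)=\theta_0+v_u .
\]
The $\psi(X_i)$ are independent and centered, with $\E\|\psi\|^2\le Cp$. Hence $\E\|B\|^2\le C\en^2$ and $\E\|v_u\|^2\le C\en^2$. Write $|v|_H^2=v'Hv$. Substituting $f_{\theta_0+v}=v'\psi+R_v$ in \eqref{eq:decomp} gives
\[
\cL_u(\theta_0+v)-\cL_u(\theta_0)=Q(\theta_0+v)-v'Hv_u+\frac1n\sum_iw_i\{R_v(X_i)-P_0R_v\}.
\]
By (2), (3), Step 2 and Lemma \ref{lem:mult}, the right side equals $\frac12|v-v_u|_H^2-\frac12|v_u|_H^2+o_P(\en^2)$, uniformly over $\|v\|\le M\en$.

Let $E_M$ be the event that the ball of radius $M\en$ around $\theta_0$ contains both $G^*(u)$ and the set $\{\Delta_u\le\en^2\}$. By \eqref{eq:gap} and $\en\to0$, we have $\lim_{M\to\infty}\liminf_n\P(E_M)=1$. On $E_M$, the infimum of $\cL_u$ equals its infimum over this ball. Therefore, on $E_M$,
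\[
\sup_{\|v\|\le M\en}\big|\Delta_u(\theta_0+v)-\tfrac12|v-v_u|_H^2\big|=o_P(\en^2).
\]
It follows that $\Delta_u(G^*(u))=o_P(\en^2)$. It also follows that, for any random point $\tilde\theta$,
\begin{equation}\label{eq:near}
\Delta_u(\tilde\theta)=o_P(\en^2)\quad\Longrightarrow\quad\|\tilde\theta-G^*(u)\|=o_P(\en).
\end{equation}

\emph{Step 4: integration over the weights and part (a).} Let $\theta=\theta_0+v$. If $\theta\in\Theta_r$, then \eqref{eq:decomp} gives
\[
|\cL_u(\theta)-\cL_u(\theta_0)|\le|Q(\theta)|+d^2(\theta)/8+\Xi_0\le C(\|v\|^2+\en^2)+\Xi .
\]
If $\theta\notin\Theta_r$, then the left side is at most $\Lambda(u)\|v\|\le C\Lambda(u)\|v\|^2$. Use these bounds at $G^*(u)$ and at $\theta_n$, together with $\Delta_u(\theta_n)\le\Xi$:
\[
\Delta^*(u):=\Delta_u(G^*(u))\le C\{1+\Lambda(u)\}\|v_u\|^2+C\en^2+3\Xi .
\]
The map $u\mapsto\|v_u\|$ is a seminorm, so all its $\|\cdot\|_q$ norms are $O_P(\en)$ by Lemma \ref{lem:borell}. Hence $\|\Delta^*\|_2=O_P(\en^2)$. For any $t>0$, Step 3 now gives
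\[
\cE(G^*)=\E_u\Delta^*\le t\en^2+\|\Delta^*\|_2\,\P_u(\Delta^*>t\en^2)^{1/2}=t\en^2+o_P(\en^2).
\]
So $\cE(G^*)=o_P(\en^2)$, and \eqref{eq:transfer} gives $\cE(\hG)=o_P(\en^2)$. By the conditional Markov inequality, $\Delta_u(\hG(u))=o_P(\en^2)$. Applying \eqref{eq:near} to $\hG(u)$ and to $\hat\theta_u$ completes the proof of (a).

\emph{Step 5: parts (b) and (c).} Put $\varepsilon_j=\sqrt n\{\hG_j(u)-G_j^*(u)\}$. By Step 4,
\[
\frac1p\sum_j\E(\varepsilon_j^2\wedge1)\le\E\big(\en^{-2}\|\hG(u)-G^*(u)\|^2\wedge1\big)\to0 .
\]
Hence there are non-random sets $\mathcal J_n\subset[p]$ with $|\mathcal J_n|/p\to1$ and $\max_{j\in\mathcal J_n}\E(\varepsilon_j^2\wedge1)\to0$. It suffices to prove the coverage statements along an arbitrary sequence $j=j_n\in\mathcal J_n$. Along such a sequence, $\P_u(|\varepsilon_j|>t)=o_P(1)$ for every $t>0$.

Let $s_j^2=(H^{-1}VH^{-1})_{jj}\ge\kappa_0^{-3}$, and put
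\[
Y_s=-s_j^{-1}\sqrt{S/n}\sum_{i\in I_s}(H^{-1}\psi(X_i))_j .
\]
These variables are iid with mean zero and variance one. By (1), they have bounded fourth moments. Write $\bar Y$ for their average and $u=\xi/\bar\xi$ with standard exponential $\xi_s$. Then
\begin{equation}\label{eq:pivot}
\frac{\sqrt n\{G_j^*(u)-\theta_{0j}\}}{s_j}=\frac1{\sqrt S}\sum_su_sY_s=\sqrt S\,\bar Y+\frac1{\bar\xi\sqrt S}\sum_s(\xi_s-1)(Y_s-\bar Y).
\end{equation}

Suppose that $S\to\infty$. In probability, $\bar\xi\to1$, $S^{-1}\sum_s(Y_s-\bar Y)^2\to1$ and $S^{-2}\sum_s(Y_s-\bar Y)^4\to0$. By Lyapunov's theorem, the conditional law of the last term in \eqref{eq:pivot} tends to $N(0,1)$ in probability. Adding $\varepsilon_j/s_j$ does not change this limit. The endpoints of $\sqrt n(C_j-\theta_{0j})/s_j$ are therefore $\sqrt S\,\bar Y\pm z_{1-\alpha/2}+o_P(1)$, where $z_{1-\alpha/2}$ is the standard normal quantile. Lyapunov's theorem also gives $\sqrt S\,\bar Y\to N(0,1)$ in law. This proves (b).

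Suppose that $S$ is constant. We use a sign argument of the kind behind convex hull intervals (Kuchibhotla et al., 2024). By Lyapunov's theorem, $(Y_1,\dots,Y_S)$ converges in law to a standard normal vector. Fix $t>0$. If all the $Y_s$ exceed $t$, then \eqref{eq:pivot} exceeds $t$ for every $u$. If all are below $-t$, then it is below $-t$ for every $u$. With probability tending to one, $\P_u(|\varepsilon_j|/s_j>t/2)<\alpha/2$, and then $C_j$ misses $\theta_{0j}$ in both cases. Thus
\[
\liminf_n\P(\theta_{0j}\notin C_j)\ge2\,\P\big(N(0,1)>t\big)^S .
\]
Letting $t\downarrow0$ proves (c). Finally, if $S\not\to\infty$, then $S$ is constant along a subsequence, and (c) rules out nominal coverage for $\alpha<2^{1-S}$. \qed

\end{document}
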